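# Learning the State Matrix in Linear Quadratic Deep Structured Teams: Nearly Tight Regret Bounds under Deep-State Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the model is known, a linear quadratic deep structured team matches a centralized controller by sharing a few weighted averages of its states, called deep states. We show that this fails when the model must be learned, and we quantify the loss. We consider one population of $n$ agents with a fixed number of features and no deep-action term in the dynamics. Only the local state matrix is unknown, and it lies near a nominal value. Regret is summed over the agents, and the horizon $T$ tends to infinity before $n$ does. A centralized learner has regret of order at most $\log T$, uniformly in $n$. If each agent sees only its own state and the deep states, every strategy has worst-case regret of order at least $(\sqrt n+n/m)\log T$, where $m$ agents have a nonzero influence factor. This holds for all influence factors and allows arbitrary signalling through the actions. An explicit algorithm attains this order for equal, comparable or power-law influence factors, and comes within a factor $\sqrt{\log n}$ of it for all others.

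## I. Introduction

Many networked systems consist of similar devices, each of which produces data about the same dynamics. Pooling these data would speed up learning. Often, however, a device sees only its own state and a few aggregate measurements, so whatever it learns about the others must pass through those aggregates.

Deep structured teams [2] model this situation. Every agent observes its local state and the deep states, a pattern called deep-state sharing (DSS). For a known model, DSS achieves the centralized optimum. Fathi, Arabneydi and Aghdam [1] study policy gradient methods for these teams, with a policy dimension that does not depend on the population size. They also describe implementations with a common learner, with one learner and many imitators, and with independent learners. This raises the question of how well any implementation can scale if learning, like control, has to respect DSS.

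For a single agent, the optimal regret is of order $\sqrt T$ when both system matrices are unknown [3], [4]. It is logarithmic when the input matrix is known [5]–[7]. For mean-field teams, Gagrani et al. [8] obtain per-agent regret $\tilde O(\sqrt T)$ for any population size, using a coordinator that sees all states. Decentralized regret bounds for other information patterns appear in [9], [10]. To our knowledge, no earlier work determines how the regret under DSS depends on $n$.

The difficulty is that agents can signal through the plant [11], [12]. The deep states form a Gaussian multiple-access channel with feedback, and the energy spent on it is paid for in regret. The estimation bounds of [13] treat such a channel without feedback and with external noise. Here the agents interact, and each of them observes its own share of the channel noise. Their influence factors may also differ by many orders of magnitude.

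We treat one population with an unknown local state matrix and no deep-action term in the dynamics. Suppose that at least $\sqrt n$ agents have a nonzero influence factor. We prove that the coefficient of $\log T$ in the local minimax regret under DSS is of order at least $\sqrt n$ and at most $\sqrt{n\log n}$. It is of order exactly $\sqrt n$ for equal, comparable or power-law influence factors. In those cases, and in the per-agent normalization of [1], a large population reduces the regret at the rate $n^{-1/2}$ and no faster, whereas a centralized learner achieves $n^{-1}$.

The lower bound rests on a new inequality of dependence-balance type. The method of dependence balance is due to Hekstra and Willems [14]; see [15] for Gaussian channels. We derive our inequality from the entropic Brascamp–Lieb inequality [16], [17]. We then group the agents by the energy they spend, which removes all dependence on the sizes of the influence factors. The passage from mutual information to Fisher information adapts an idea of [18], and the reduction from control to estimation follows [3], [4], [19]. The algorithm combines analog averaging [13], feedback correction of noise [20] and computation modulo a lattice [21].

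Section II states the problems. Sections III and IV prove the lower and upper bounds. Section V gives examples, Section VI discusses implementations, and Section VII concludes.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|x|_M^2=x^\top Mx$. Matrices indexed by agents or features act blockwise on stacked vectors, and single-agent matrices act on every block. The letter $c$ denotes positive absolute constants. The positive constants $C$, $\rho_0$ and $n_0$ depend only on the number of features and the model matrices. They do not depend on $n$, the influence factors, the horizon or the strategy. The symbols $O(\cdot)$ and $o(\cdot)$ in proofs refer to large times, with $n$ and the influence factors fixed, and are uniform in the unknown parameter. Finally, $\mathcal T_k=\{2^k,\dots,2^{k+1}-1\}$.

### A. Model

There are $n$ agents and $f$ features. The influence factors $\alpha^{i,j}$ form the matrix $U=(\alpha^{i,j}/\sqrt n)\in\mathbb R^{n\times f}$, which satisfies $U^\top U=I$. Let $a_i^\top$ be its $i$-th row and let $\ell_i=|a_i|^2$. Since $\sum_i\ell_i=f$, at most $2f$ agents have $\ell_i>1/2$. Let $m$ be the number of nonzero rows.

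With $y_t=U^\top x_t$, the state $x^i_t\in\mathbb R^d$ of agent $i$ and the total cost are given by
$$x^i_{t+1}=Ax^i_t+Bu^i_t+a_i^\top\bar Ay_t+w^i_t,$$
$$c_t=\sum_i\big(|x^i_t|_Q^2+|u^i_t|_R^2\big)+|y_t|_{\bar Q}^2+|U^\top u_t|_{\bar R}^2 .$$
This is the risk-neutral model of [1] with one sub-population and $\bar B=0$. Its deep state is $y_t/\sqrt n$ and its team cost is $c_t/n$. The initial states are i.i.d. centered Gaussian vectors. The noises are i.i.d. nondegenerate centered Gaussian vectors, independent of the initial states. We choose state coordinates in which their covariance is $I$.

A *DSS strategy* has square-integrable actions of the form
$$u^i_t=g^i_t(x^i_{1:t},y_{1:t},\omega),$$
where $\omega$ is an independent random seed shared by all agents. Nothing else is observed. The agents know $U$ and every model matrix except $A$, which lies near a known matrix $A_0$.

**Assumption 1.** The matrices $Q$, $R$, $I_f\otimes Q+\bar Q$ and $I_f\otimes R+\bar R$ are positive definite, and $B\ne0$. The pairs $(A_0,B)$ and $(I_f\otimes A_0+\bar A,\,I_f\otimes B)$ are stabilizable.

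Let $P$ be the stabilizing Riccati solution for $(A,B,Q,R)$. Put $H=R+B^\top PB$, $K=-H^{-1}B^\top PA$ and $F=A+BK$. Let $\bar P,\bar H,\bar K,\bar F$ be the same quantities for the deep system $(I_f\otimes A+\bar A,\ I_f\otimes B,\ I_f\otimes Q+\bar Q,\ I_f\otimes R+\bar R)$. All of them are smooth near $A_0$. Bold letters denote the combined matrices, for example $\mathbf F=(I-UU^\top)F+U\bar FU^\top$. A subscript $0$ denotes the value at $A_0$.

Let $\Sigma_0=F_0\Sigma_0F_0^\top+I$. For $\theta\in\mathbb R^{d\times d}$, define
$$A(\theta)=A_0+\theta\Sigma_0^{-1/2},\qquad \psi(\theta)=H_0^{1/2}K(\theta)\Sigma_0^{1/2}.$$
Let $\sigma_1,\dots,\sigma_p$, with $p=d^2$, be the singular values of the derivative $D\psi(0)$, padded with zeros if necessary. Let $\theta_j$ be the coordinates of $\theta$ in a corresponding right singular basis, and put $\Theta_\rho=\{\theta:\max_j|\theta_j|\le\rho\}$. Define
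$$\nu=\sum_j\sigma_j,\qquad \beta=\|BH_0^{-1/2}\|_{\rm op}^2,\qquad \Gamma=\nu/\sqrt\beta .$$
Finally, let $0<\mu_-\le1\le\mu_+$ be the best constants with $\mu_-I_f\otimes H_0\le\bar H_0\le\mu_+I_f\otimes H_0$.

**Remark 1.** We always have $\Gamma>0$. Differentiating in a direction $E$ of $A$ gives $HK'=-B^\top(PE+P'F)$ and $P'=F^\top P'F+E^\top PF+F^\top PE$. If $PE+P'F=0$, then $P'=-F^\top P'F$, so $P'=0$ and $E=0$. Hence $E\mapsto PE+P'F$ is a bijection, and $K'\neq0$ for some $E$.

We fix $\rho_0$ so small that the following hold for all $\theta,\vartheta\in\Theta_{\rho_0}$.

- The matrices $A(\theta)+BK(\vartheta)$ are uniform strict contractions in a common norm. So are their deep counterparts.
- The stationary covariance of $A(\theta)+BK(\vartheta)$ under unit noise lies between $\Sigma_0/2$ and $2\Sigma_0$.
- $H(\theta)$ and $\bar H(\theta)$ are within a factor $2$ of $H_0$ and $\bar H_0$.
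- $\|D\psi(\theta)-D\psi(0)\|_{\rm op}\le\nu/(2p)$.

### B. Problem statement

Let $\Delta x^i=x^i-a_i^\top y$. For known $\theta$, the optimal action [2] is
$$\kappa^i_\theta(x)=K(\theta)\Delta x^i+a_i^\top\bar K(\theta)y .$$
As in [4], the regret $\mathcal R_T(g,\theta)$ is the excess of $\mathbb E_\theta[\sum_{t\le T}c_t+|x_{T+1}|_{\mathbf P}^2]$ over its centralized minimum for known $\theta$. Put $v^i_t=u^i_t-\kappa^i_\theta(x_t)$. Completing the square gives $\mathcal R_T=\sum_{t\le T}\mathbb E|v_t|^2_{\mathbf H}$. Therefore
$$\tfrac12\mu_-\mathcal V_T\le\mathcal R_T\le2\mu_+\mathcal V_T,\qquad \mathcal V_T=\sum_i\mathcal V^i_T,\quad \mathcal V^i_T=\sum_{t\le T}\mathbb E|v^i_t|^2_{H_0}.\tag{1}$$

**Problem 1.** Bound $\mathcal R_T^*(\rho)=\inf_g\sup_{\theta\in\Theta_\rho}\mathcal R_T(g,\theta)$ from below, where $g$ ranges over all DSS strategies.

**Problem 2.** Construct a DSS strategy that matches this bound as closely as possible.

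## III. Main Results for Problem 1

We first bound the information that weighted averages can carry. Write $D(X)$ for the relative entropy of a vector $X$ from the standard Gaussian law, or of a path $X$ from Wiener measure. We use two known facts.

**(F1)** [22, Ch. 7]. Let $dX_s=b_s\,ds+dW_s$ on a finite interval, with $X_0=0$. Suppose that $W$ is a standard Brownian motion, $b$ is progressively measurable and $\mathbb E\int|b_s|^2ds<\infty$. Then $2D(X)=\mathbb E\int|\mathbb E[b_s\mid X_{[0,s]}]|^2ds$.

**(F2)** [16], [17]. Let $P_i$ be orthogonal projections on a Euclidean space, and suppose that $\sum_i\lambda_iP_i=I$ with $\lambda_i\ge0$. Then every random vector $X$ satisfies $\sum_i\lambda_iD(P_iX)\le D(X)$. Each entropy on the left is taken on the range of $P_i$.

**Lemma 1.** Let $\Phi$ have orthonormal columns and rows $\varphi_i^\top$, and put $l_i=|\varphi_i|^2$. For $t\le T$, let $\xi^i_t=b^i_t+w^i_t$ and $Y_t=\Phi^\top\xi_t$. Here the $w^i_t$ are independent standard Gaussian vectors, and $b^i_t$ is a square-integrable function of $(\xi^i_{1:t-1},Y_{1:t-1})$. Then $w^\perp=(I-\Phi\Phi^\top)w$ satisfies
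$$I(w^\perp_{1:T};Y_{1:T})\le\sum_il_i\sum_{t\le T}\mathbb E|b^i_t|^2 .$$

*Proof.* Realize $w^i_t$ as the increment of a Brownian motion over $[t-1,t]$, and hold the drift $b^i$ constant on that interval. Then $\xi$, $Y$ and $\eta=(I-\Phi\Phi^\top)\xi$ become continuous paths. By data processing, it suffices to prove the bound for these paths.

In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(d\mathbb P\times ds)$. Let $V=\Phi^\top b$. Let $V_0$ be its conditional expectation given the past of $Y$, and $V_i$ its conditional expectation given the past of $(Y,\xi^i)$.

Suppose that $l_i<1$. Since $\eta^i=\xi^i-\varphi_i^\top Y$, the path $X^i=(Y,\eta^i/\sqrt{1-l_i})$ generates the same filtration as $(Y,\xi^i)$. Its noise is a standard Brownian motion. By (F1),
$$2D(\xi)=\|b\|^2,\qquad 2D(Y)=\|V_0\|^2,\qquad 2D(X^i)=\|V_i\|^2+\frac{\|b^i-\varphi_i^\top V_i\|^2}{1-l_i}.$$

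The columns of $I-\Phi\Phi^\top$ have squared lengths $1-l_i$, and their outer products sum to $I-\Phi\Phi^\top$. Hence (F2) applies on the range of this projection, with weights $1-l_i$. Apply it to the conditional law, given $Y$, of the normalized increments of $\eta$ on a dyadic grid, and refine the grid. Under Wiener measure for $\xi$, the paths $\eta$ and $Y$ are independent. The chain rule therefore gives
$$\sum_{i:\,l_i<1}(1-l_i)\big(D(X^i)-D(Y)\big)\le D(\xi)-D(Y).$$
That is,
$$\sum_i\Big[(1-l_i)\|V_i-V_0\|^2+\|b^i-\varphi_i^\top V_i\|^2\Big]\le\|b\|^2-\|V_0\|^2 .\tag{2}$$
Indices with $l_i=1$ contribute zero to (2), because then $b^i=\varphi_i^\top V=\varphi_i^\top V_i$.

Put $\delta_i=\|\varphi_i^\top(V_i-V_0)\|/|\varphi_i|$, with $\delta_i=0$ if $\varphi_i=0$. Then $\delta_i\le\|V_i-V_0\|$. Since $b^i$ is adapted to $(Y,\xi^i)$, and $V_i-V_0$ is orthogonal to every process adapted to $Y$,
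$$\sum_i\langle b^i,\varphi_i^\top V_i\rangle=\|V\|^2,\qquad \sum_i\|\varphi_i^\top V_i\|^2=\|V_0\|^2+\sum_il_i\delta_i^2 .$$
Expanding (2) now yields $\sum_i\delta_i^2\le2\|V\|^2-2\|V_0\|^2=2\|V-V_0\|^2$. Consequently,
$$\|V-V_0\|^2=\sum_i\langle b^i,\varphi_i^\top(V_i-V_0)\rangle\le\Big(\sum_il_i\|b^i\|^2\Big)^{1/2}\sqrt2\,\|V-V_0\| .$$
Thus $\|V-V_0\|^2\le2\sum_il_i\|b^i\|^2$.

Given $w^\perp$, the noise $\Phi^\top w$ is still a Brownian motion. Applying (F1) conditionally gives
$$I(w^\perp;Y)=\mathbb E\,D(Y\mid w^\perp)-D(Y)\le\tfrac12\big(\|V\|^2-\|V_0\|^2\big)=\tfrac12\|V-V_0\|^2. \qquad∎$$

The next lemma converts mutual information into a bound on scores, over all time scales at once. For the rest of this section, $T=2^L-1$ and $\theta\in\Theta_{\rho_0}$.

**Lemma 2.** Let $w^\perp_t$ be a fixed orthogonal projection, across agents, of the noises of $N$ agents. Let $z_1=0$ and $z_{t+1}=F(\theta)z_t+w^\perp_t$, and put
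$$\zeta_k=(N2^k)^{-1/2}\sum_{t\in\mathcal T_k}\sum_iw_t^{\perp i}(z^i_t)^\top\Sigma_0^{-1/2}.$$
For any random element $\mathcal Y$,
$$\sum_{k<L}\mathbb E\big|\mathbb E[\zeta_k\mid\mathcal Y]\big|^2\le8I(w^\perp_{1:T};\mathcal Y)+C .$$

*Proof.* After a rotation across agents, $w^\perp_t$ consists of at most $N$ independent standard blocks. For deterministic matrices $M_k$, the variable $X=\sum_k\langle M_k,\zeta_k\rangle$ is a centered Gaussian quadratic form. Its terms at different times are orthogonal, so $\operatorname{var}X\le2\sum_k|M_k|^2$. Stability of $F$ gives
$$|X|\le C_1\max_k\big(2^{-k/2}|M_k|\big)\,|w^\perp_{1:T}|^2$$
for a constant $C_1$ of type $C$.

If $|M_k|\le2^{k/2}/(4C_1)$ for all $k$, the eigenvalues $\lambda$ of the form lie in $[-\frac14,\frac14]$. Then
$$\log\mathbb Ee^X=\sum_\lambda\big(-\tfrac12\log(1-2\lambda)-\lambda\big)\le2\sum_\lambda\lambda^2=\operatorname{var}X .$$

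Let $h_k=\mathbb E[\zeta_k\mid\mathcal Y]$ and $\tilde h_k=h_k\mathbb 1(|h_k|\le2^{k/2}/C_1)$. Apply the Donsker–Varadhan inequality conditionally on $\mathcal Y$, with $M_k=\tilde h_k/4$. This gives $(\frac14-\frac18)\sum_k\mathbb E|\tilde h_k|^2\le I(w^\perp_{1:T};\mathcal Y)$.

A centered Gaussian quadratic form with bounded variance has a bounded fourth moment. Hence $\mathbb E|h_k-\tilde h_k|^2\le C_1^22^{-k}\mathbb E|\zeta_k|^4\le C2^{-k}$, which is summable. ∎

We now reveal extra information. Partition the agents into groups. For each group $G$, choose a matrix $\Phi_G$ with $|G|$ rows and $q_G\ge0$ orthonormal columns. Their span must contain the columns of $U$ restricted to $G$. Let $l_i$ be the squared norm of the row of agent $i$, and put $q=\sum_Gq_G$. Define
$$\mathcal Y=\big(\omega,\ x_1,\ (\Phi_G^\top x^G_t)_{G,\,t\le T+1}\big).$$
This determines $y_{1:T+1}$. The gradient in $\theta$ of the log-likelihood of $x_{1:2^{k+1}}$ is
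$$S_k=\sum_{t<2^{k+1}}\sum_iw^i_t(x^i_t)^\top\Sigma_0^{-1/2}.$$
Let $\mathcal E_i=\sum_{t\le T}\mathbb E|Bv^i_t|^2$ be the energy of agent $i$. Note that $\sum_i\mathcal E_i\le\beta\mathcal V_T$.

**Lemma 3.** For every DSS strategy and every $k_0\ge0$,
$$\sum_{k_0\le k<L}2^{-k}\,\mathbb E_\theta\big|\mathbb E_\theta[S_k\mid\mathcal Y]\big|^2\le192\sum_{G:\,q_G<|G|}|G|\sum_{i\in G}l_i\mathcal E_i+C\big(qL+n+2^{-k_0}\mathcal V_T\big).$$

*Proof.* Put $b^i_t=Bv^i_t$, $\xi^i_t=b^i_t+w^i_t$ and $Y^G_t=\Phi_G^\top\xi^G_t$. Then $x_{t+1}=\mathbf Fx_t+\xi_t$. For fixed $\theta$, the element $\mathcal Y$ is therefore causally equivalent to $(\omega,x_1,Y)$, where $Y$ collects all the $Y^G$. Moreover, $b^i_t$ is a function of $(\omega,x_1,\xi^i_{1:t-1},Y_{1:t-1})$.

Let $\Pi$ be the block diagonal projection with blocks $\Phi_G\Phi_G^\top$, so that $\Pi U=U$. Put $w^\perp=(I-\Pi)w$ and define $z$ as in Lemma 2. The difference $e_t=x_t-z_t$ satisfies $e_{t+1}=\mathbf Fe_t+b_t+\Pi w_t$. By stability, $\sum_{t\le\tau}\mathbb E|e_t|^2\le C(n+\mathcal V_T+q\tau)$ for $\tau\le T$. Hence
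$$S_k=\sum_GZ^G_k+\tilde S_k,\qquad Z^G_k=\sqrt{|G|}\sum_{j\le k}2^{j/2}\zeta^G_j .$$
Here $\zeta^G_j$ is the variable of Lemma 2 for group $G$. The remainder $\tilde S_k$ is a martingale with $\mathbb E|\tilde S_k|^2\le C(n+\mathcal V_T+q2^k)$. If $q_G=|G|$, then $Z^G_k=0$.

Given $(\omega,x_1)$, the density of $\xi$ relative to the standard Gaussian law is
$$\prod_G\prod_{i\in G}\prod_t\exp\big(\langle b^i_t,\xi^i_t\rangle-|b^i_t|^2/2\big).$$
The factor of group $G$ depends only on $(\xi^G,Y)$. So the $\xi^G$, and hence the noises $w^G$, are conditionally independent given $\mathcal Y$. The $Z^G_k$ are also unconditionally independent and centered. For $G\ne G'$, it follows that
$$\mathbb E\big\langle\mathbb E[Z^G_k\mid\mathcal Y],\mathbb E[Z^{G'}_k\mid\mathcal Y]\big\rangle=\mathbb E\langle Z^G_k,Z^{G'}_k\rangle=0 .\tag{3}$$

Fix $G$, and condition on $\omega$, $x_1$ and the noises of all other groups. These variables are independent of $w^G$. Given them, the other groups' trajectories are causal functions of $Y^G$, so Lemma 1 applies to $G$. It gives $I(w^{\perp G};\mathcal Y)\le\sum_{i\in G}l_i\mathcal E_i$.

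Now use Young's convolution inequality, with $(1-2^{-1/2})^{-2}<12$, and then Lemma 2:
$$\sum_{k<L}2^{-k}\mathbb E\big|\mathbb E[Z^G_k\mid\mathcal Y]\big|^2\le12|G|\Big(8\sum_{i\in G}l_i\mathcal E_i+C\Big).$$
Sum over the groups using (3), and add $\tilde S_k$ at the cost of a factor $2$. ∎

**Lemma 4.** Let $\rho\le\rho_0$ and $\ell_i\le1/2$. There are estimates $\hat\theta_k\in\Theta_\rho$, computed from $(x^i_t,u^i_t,y_t)_{t\in\mathcal T_k}$, such that for all $\theta\in\Theta_\rho$,
$$\sum_{k<L}2^k\,\mathbb E_\theta|\psi(\hat\theta_k)-\psi(\theta)|^2\le32\mathcal V^i_T+C\rho^2(n+\mathcal V_T).$$

*Proof.* Let $\hat\theta_k$ be a measurable minimizer of $\sum_{t\in\mathcal T_k}|u^i_t-\kappa^i_\vartheta(x_t)|^2_{H_0}$ over $\vartheta\in\Theta_\rho$. By the triangle inequality,
$$\sum_{t\in\mathcal T_k}|\kappa^i_{\hat\theta_k}(x_t)-\kappa^i_\theta(x_t)|^2_{H_0}\le4\sum_{t\in\mathcal T_k}|v^i_t|_{H_0}^2 .$$
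Let $r_t=(\Delta x^i_t,y_t)$, and let $\Omega_k$ be the event $\sum_{t\in\mathcal T_k}r_tr_t^\top\ge2^k\operatorname{diag}(\Sigma_0/8,0)$. On $\Omega_k$, the left side above is at least $2^k|\psi(\hat\theta_k)-\psi(\theta)|^2/8$.

Let $x^*$ be a stationary solution of $x^*_{t+1}=\mathbf Fx^*_t+w_t$. By stability, $\sum_{t\le T}\mathbb E|x_t-x^*_t|^2\le C(n+\mathcal V_T)$. The corresponding $r^*_t$ is a stable Gaussian autoregression with covariance at least $\operatorname{diag}(\Sigma_0/4,I)$. Its empirical covariance over $\mathcal T_k$ has $L^4$ error at most $C2^{-k/2}$. Also,
$$r_tr_t^\top\ge\tfrac34r^*_tr_t^{*\top}-3|x_t-x^*_t|^2I .$$
Markov's inequality now gives
$$\mathbb P(\Omega_k^c)\le C4^{-k}+C2^{-k}\sum_{t\in\mathcal T_k}\mathbb E|x_t-x_t^*|^2 .$$
Off $\Omega_k$, use $|\psi(\hat\theta_k)-\psi(\theta)|^2\le C\rho^2$. Summing over $k$ completes the proof. ∎

**Theorem 1.** Let Assumption 1 hold. For all $n\ge n_0$, all influence factors and all $\rho\in(0,\rho_0]$,
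$$\liminf_{T\to\infty}\frac{\mathcal R^*_T(\rho)}{\log T}\ge c\,\mu_-\Gamma\sqrt{n/f}+\frac{n}{Cm}.$$

*Proof.* Shrinking $\rho$ can only decrease $\mathcal R_T^*$, so assume that the constant of Lemma 4 satisfies $Cn\rho^2\le1$. Since $\mathcal V_T$ increases with $T$, it suffices to treat $T=2^L-1$.

Draw $\theta$ from a smooth density $\mathsf p$ that is supported inside $\Theta_\rho$ and has finite Fisher information. Take any strategy for each $L$. From now on, $\mathcal V_T$ and $\mathcal E_i$ denote averages over $\mathsf p$. Let $s=\liminf_L\mathcal V_T/L$, which we may assume to be finite. By (1), it suffices to bound $s$ from below.

Let $O$ be the polar factor of $D\psi(0)$. Then $\|O\|_{\rm op}\le1$, and $\operatorname{tr}(O^\top D\psi)\ge\nu/2$ on $\Theta_\rho$. Fix an agent $i$ with $\ell_i\le1/2$. The likelihood of $x_{1:2^{k+1}}$ given $\omega$ is smooth in $\theta$. Integration by parts in $\theta$, as in the van Trees inequality [19], gives
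$$\nu/2\le\mathbb E\operatorname{tr}\big(O^\top D\psi(\theta)\big)=\mathbb E\big\langle\psi(\hat\theta_k)-\psi(\theta),\ O(S_k+\nabla\log\mathsf p(\theta))\big\rangle .\tag{4}$$

Take a partition that does not depend on $\theta$ and in which $\{i\}$ is a group with $\Phi_{\{i\}}=1$. Then $\hat\theta_k$ is a function of $\mathcal Y$, so $S_k$ may be replaced in (4) by $\mathbb E_\theta[S_k\mid\mathcal Y]$. Sum (4) over $k_0\le k<L$, with $k_0=\lceil\sqrt L\rceil$, and apply the Cauchy–Schwarz inequality:
$$\frac{\nu^2(L-k_0)^2}{4}\le2\Big(\sum_k2^k\mathbb E|\psi(\hat\theta_k)-\psi(\theta)|^2\Big)\Big(\sum_k2^{-k}\mathbb E\big|\mathbb E_\theta[S_k\mid\mathcal Y]\big|^2+O(1)\Big).\tag{5}$$
At least $n/2$ agents have $\ell_i\le1/2$. By Lemma 4, the first brackets in (5) sum over these agents to at most $33\mathcal V_T+n$. We bound the second bracket with two different partitions.

*First partition.* Rank the agents so that $\mathcal E_{(1)}\ge\mathcal E_{(2)}\ge\cdots$. Group together the ranks in each interval $[2^j,2^{j+1})$, and then split off agent $i$. Choose each $\Phi_G$ with $q_G\le f$, so that $q\le C\log n$. Since $\sum_{i'\in G}l_{i'}=q_G$, the sum over groups in Lemma 3 is at most
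$$f\sum_j2^j\mathcal E_{(2^j)}\le2f\sum_{i'}\mathcal E_{i'}\le2f\beta\mathcal V_T .$$
Sum (5) over the agents, divide by $L^2$, and pass to the limit along a subsequence attaining $s$. We obtain
$$n\nu^2/8\le66\,s\,(384f\beta s+C\log n).$$
For $n\ge n_0$, this forces $s\ge c\,\Gamma\sqrt{n/f}$.

*Second partition.* Make agent $i$ and each of the $m$ agents with a nonzero row a singleton with $\Phi=1$. Put all the others in one group with $q_G=0$. The sum over groups in Lemma 3 vanishes, and $q\le m+1$. The same limit gives $n\nu^2\le Cms$.

Averaging the two bounds on $s$ proves the theorem. ∎

## IV. Main Results for Problem 2

The algorithm pools about $N$ local estimates each time the horizon doubles. Estimation error then costs about $n/N$ per doubling, and we show that pooling costs little more than $N$.

Fix a unit vector $\mathsf e\in\mathbb R^f$ such that the numbers $\pi_i=a_i^\top\mathsf e$ have $m$ nonzero entries. Almost every $\mathsf e$ has this property. Relabel the agents so that $|\pi_1|\ge|\pi_2|\ge\cdots$. Since $\sum_i\pi_i^2=1$, we have $|\pi_1|\ge n^{-1/2}$. For $N\le m$, define
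$$\chi(N)=1+\frac1N\sum_{i\le N}\log\min\{|\pi_i/\pi_N|,\,n\}.$$
Let $\chi$ be the maximum of $\chi(N)$ over $n^{1/4}\le N\le\min\{m,n^{3/4}\}$, or $1$ if this range is empty. In all cases, $1\le\chi\le1+\log n$.

Choose an action $u_\circ$ with $|Bu_\circ|=1$ and $|u_\circ|^2_{H_0}=1/\beta$. Suppose that the agents share an estimate $\vartheta$. A *slot* is a time $t$ at which agent $i$ plays $\kappa^i_\vartheta(x_t)+s^iu_\circ$, where $s^i$ is a real signal. Afterwards, agent $i$ can compute
$$\xi^i=(Bu_\circ)^\top\big(x^i_{t+1}-A(\vartheta)x^i_t-a_i^\top\bar Ay_t-B\kappa^i_\vartheta(x_t)\big)=s^i+\varepsilon^i,$$
where
$$\varepsilon^i=(Bu_\circ)^\top\big(w^i_t+(A(\theta)-A(\vartheta))x^i_t\big).\tag{6}$$
Every agent can also compute $\sum_i\pi_i\xi^i$ from $y_t$ and $y_{t+1}$.

**Lemma 5.** Let $1\le N\le m$. There are weights $h_i\in[0,1]$ with sum $N$, and a protocol with a fixed finite number of slots, having the following properties. Let agent $i$ hold a real number $z_i$, and let $\varepsilon=(\varepsilon^i_r)$ collect the noises in the slots $r$.

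(i) All agents obtain the number $\hat Z=\sum_ih_iz_i+\langle\gamma,\varepsilon\rangle+\Xi$, where
$$|\Xi|\le4n^{-4}\Big(\sum_ih_i(z_i-z_1)+\langle\gamma',\varepsilon\rangle\Big)^2 .$$
The vectors $\gamma$ and $\gamma'$ are deterministic, with $|\gamma|^2\le4N/3$ and $|\gamma'|^2\le3n^3$.

(ii) Each signal satisfies $|s^i_r|\le\max\{1,|z_i|,2|\varepsilon^i_{r-1}|\}$, with $\varepsilon^i_{-1}=0$. For a deterministic set $\mathcal D$ of at most $cN\chi(N)$ pairs,
$$\sum_{i,r}(s^i_r)^2\le z_1^2+\sum_ih_iz_i^2+N+4\sum_{(i,r)\in\mathcal D}(\varepsilon^i_r)^2 .$$

*Proof.* By continuity, there is $\lambda\ge\pi_N^2$ for which the weights $h_i=\min\{1,\pi_i^2/\lambda\}$ sum to $N$. Agents with $\pi_i=0$ stay silent. Put $\Lambda=n^4$ and $\gamma_{i,r}=2^{-r}\pi_i/\sqrt\lambda$ for $r\ge0$. Let $r_i'$ be the first $r$ with $|\gamma_{i,r}|\le\Lambda$, and let $r_i$ be the first $r$ with $|\gamma_{i,r}|\le1$.

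In slots $0,\dots,r_1$, agent $i$ tracks the sum $X^i_r=\sum_{r'\le r}\gamma_{i,r'}\xi^i_{r'}$, with $X^i_{-1}=0$. At slot $r_i'$, it selects the point $o_i\in h_iz_i+\Lambda\mathbb Z$ nearest to $X^i_{r_i'-1}$. It then steers its sum toward that point:
$$s^i_r=(o_i-X^i_{r-1})/\gamma_{i,r}\quad\text{for }r_i'\le r\le r_i .$$
In the other slots it sends zero.

If $r_i'>0$, then $|\gamma_{i,r_i'}|>\Lambda/2$, so the first signal is at most $1$ in absolute value. If $r_i'=0$, then $|o_i|\le h_i|z_i|$ and $\gamma_{i,0}^2\ge h_i$, so the square of the first signal is at most $h_iz_i^2$. After each active slot, $X^i_r=o_i+\gamma_{i,r}\varepsilon^i_r$. Every later active signal therefore equals $-2\varepsilon^i_{r-1}$.

Take $\mathcal D=\{(i,r):r_i'\le r<r_i\}$. For $i\ge N$ we have $r_i=r_i'=0$. For $i<N$ we have $r_i-r_i'\le1+\log_2\min\{|\pi_i/\pi_N|,\Lambda\}$. Hence $|\mathcal D|\le cN\chi(N)$.

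Everyone can compute $\sum_iX^i_{r_1}=\lambda^{-1/2}\sum_r2^{-r}\sum_i\pi_i\xi^i_r$. Modulo $\Lambda$, this equals
$$Z=\sum_ih_iz_i+\sum_i\sum_{r_i\le r\le r_1}\gamma_{i,r}\varepsilon^i_r .$$
The double sum defines $\langle\gamma,\varepsilon\rangle$, and $\sum_{r\ge r_i}\gamma_{i,r}^2\le4h_i/3$.

In one further slot, agent $1$ alone sends $z_1$. This accounts for the remaining term in (ii). Everyone obtains $Z_0=N\big(z_1+\sum_i\pi_i\varepsilon^i_{r_1+1}/\pi_1\big)$, and takes for $\hat Z$ the point of $Z+\Lambda\mathbb Z$ nearest to $Z_0$. If $\hat Z\ne Z$, then $|Z-Z_0|\ge\Lambda/2$, and so
$$|\hat Z-Z|\le2|Z-Z_0|\le4|Z-Z_0|^2/\Lambda .$$
Finally, $Z-Z_0=\sum_ih_i(z_i-z_1)+\langle\gamma',\varepsilon\rangle$ with $|\gamma'|^2\le4N/3+N^2n$. This proves (i). ∎

**Algorithm.** Fix integers $N_1,\dots,N_p\in[1,m]$. Let $M$ be the total number of slots in the corresponding $p$ protocols. Play $\kappa_0$ until $2^k\ge8M$, and start with the shared estimate $\vartheta_k=0$. In each later epoch $\mathcal T_k$, all agents play $\kappa_{\vartheta_k}$, apart from their signals, and proceed as follows.

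1. During the first $\tau_k=2^{k-1}$ steps, agent $i$ regresses $x^i_{t+1}-Bu^i_t-a_i^\top\bar Ay_t$ on $x^i_t$ by least squares. This gives an estimate $A(\hat\theta^i)$. If $M^i=\tau_k^{-1}\sum_tx^i_t(x^i_t)^\top$ fails to satisfy $M^i\ge I/2$, the agent sets $\hat\theta^i=0$.
2. The second half of the epoch contains the $M$ slots. Each is followed, within the epoch, by at least $2^k/(8M)$ steps without signals. For each coordinate $j$, the agents run Lemma 5 with $N=N_j$ and $z_i=\sqrt{\tau_k}\,(\hat\theta^i_j-\vartheta_{k,j})$, obtaining $\hat Z_j$.
3. They set $\vartheta_{k+1,j}$ equal to $\vartheta_{k,j}+\hat Z_j/(N_j\sqrt{\tau_k})$, clipped to $[-\rho_0,\rho_0]$.

This is a DSS strategy, and it does not use the horizon.

**Lemma 6.** Let $\theta\in\Theta_{\rho_0}$. The variables $2^{k/2}(\vartheta_k-\theta)$, the states $x_{2^k}$ and all signals are $O(1)$ in every $L^q$, $q<\infty$. Moreover,
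$$\tau_k\,\mathbb E(\vartheta_{k+1,j}-\theta_j)^2\le c/N_j+C/N_j^2+o(1).\tag{7}$$
The expected sum of the squared signals for coordinate $j$ in epoch $k$ is at most $cN_j\chi(N_j)+C+o(1)$.

*Proof.* Call the slots and the starts of epochs *marked times*. Fix $q$, and let $X$ bound the $L^q$ norms of the states at the marked times so far. By step 1, (6) and Lemma 5(ii), a signal in epoch $k$ has $L^q$ norm $O(2^{k/2})(1+X)$. The closed loop is uniformly exponentially stable, and at least $2^k/(8M)$ steps separate that signal from the next marked time. The state at the next marked time therefore has norm $O(1)+o(1)(1+X)$. By induction, the states at marked times are bounded in every $L^q$. So are the noises (6).

Let $\Sigma^i$ be the stationary covariance of $x^i$ under the feedback $\kappa_{\vartheta_k}$. It is determined at the start of the epoch, and $I\le\Sigma^i\le CI$. Also $\Sigma^i\ge(1-\ell_i)\Sigma_0/2$. During step 1 the state is a stable Gaussian autoregression, conditionally on the past. Hence $M^i-\Sigma^i=O(2^{-k/2})$ in every $L^q$. In particular, the test in step 1 fails with probability $O(2^{-kq})$ for every $q$. It follows that, in every $L^q$,
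$$e^i:=\sqrt{\tau_k}(\hat\theta^i-\theta)=\tau_k^{-1/2}\sum_tw^i_t(x^i_t)^\top(\Sigma^i)^{-1}\Sigma_0^{1/2}+o(1).$$
The leading terms are martingale sums, and they are uncorrelated across agents. By Burkholder's inequality, they are bounded in every $L^q$, with $L^4$ norm at most $C+o(1)$. If $\ell_i\le1/2$, each coordinate has variance at most $4+o(1)$.

Clipping does not increase the error. Since $\sum_ih_i=N_j$, Lemma 5(i) gives
$$\sqrt{\tau_k}\,|\vartheta_{k+1,j}-\theta_j|\le N_j^{-1}\Big|\sum_ih_ie^i_j+\langle\gamma,\varepsilon\rangle+\Xi\Big| .\tag{8}$$
The bound on $\Xi$ involves only $\varepsilon$ and the differences $z_i-z_1=e^i_j-e^1_j$. So the right side of (8) is $O(1)$ in every $L^q$. This proves the moment bounds for $\vartheta_k-\theta$, and hence for the $z_i$ and the signals.

By (6), the $\varepsilon^i_r$ now differ by $o(1)$, in every $L^q$, from independent standard Gaussian variables. Thus
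$$\|\Xi\|_{L^2}\le Cn^{-4}(N_j+n^{3/2})^2+o(1)\le C+o(1).$$
The other two terms in (8) have second moments at most $4N_j+C+o(1)$ and $4N_j/3+o(1)$. This proves (7).

Finally, $z_i=e^i_j+\sqrt{\tau_k}(\theta_j-\vartheta_{k,j})$. Applying (7) to the previous epoch gives $\mathbb Ez_1^2+\sum_ih_i\mathbb Ez_i^2\le cN_j+C+o(1)$. Lemma 5(ii) completes the proof. ∎

**Theorem 2.** Let Assumption 1 hold. For all $n\ge n_0$ and all influence factors, the algorithm with suitable $N_1,\dots,N_p$ satisfies
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta_{\rho_0}}\frac{\mathcal R_T}{\log T}\le c\,\mu_+\Gamma\sqrt{\chi n}+\frac{Cn}{m}.$$
For a learner that observes all states, the right side can be replaced by $C$.

*Proof.* Put $\tilde\sigma_j=\sigma_j+\nu/p$, so that $\sum_j\tilde\sigma_j=2\nu$. The choice of $\rho_0$ gives
$$|\psi(\vartheta)-\psi(\theta)|^2\le2\sum_j\tilde\sigma_j^2(\vartheta_j-\theta_j)^2 .$$
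In epoch $k$, we have $v^i_t=(\kappa^i_{\vartheta_k}-\kappa^i_\theta)(x_t)+s^i_tu_\circ$, with $s^i_t=0$ outside the slots. Write $x_t=x_t'+x_t''$. Here $x'$ is the response to the noises of this epoch, and $x''$ is the response to the initial state of the epoch and the signals.

By Lemma 6 and stability, $x''$ contributes $O(2^{-k})$ to $\mathcal V_T$ during the epoch. Conditioning on $\vartheta_k$ shows that $x'$ contributes at most
$$2^k\,\mathbb E\big[c\,n|\psi(\vartheta_k)-\psi(\theta)|^2+C|\vartheta_k-\theta|^2\big].$$
Adding the signals and using Lemma 6, the contribution of the epoch is at most
$$c\sum_j\Big(\frac{n\tilde\sigma_j^2}{N_j}+\frac{N_j\chi(N_j)}{\beta}\Big)+C\sum_j\Big(1+\frac n{N_j^2}\Big)+o(1).\tag{9}$$

Choose $N_j=\min\{m,\lceil\tilde\sigma_j\sqrt{\beta n/\chi}\,\rceil\}$. For $n\ge n_0$, the second entry of this minimum lies in $[n^{1/4},n^{3/4}]$. So either $\chi(N_j)\le\chi$, or $N_j\chi(N_j)\le n^{1/4}(1+\log n)$. Also $n/N_j^2\le C\chi+n/m$. Thus, for $n\ge n_0$, (9) is at most $c\,\Gamma\sqrt{\chi n}+Cn/m+o(1)$. There are at most $1+\log_2T$ epochs, and (1) gives the first claim.

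A centralized learner takes for $\vartheta_{k+1}$ the clipped average of all the $\hat\theta^i$, and sends no signals. Then (7) holds with $N_j=n$, and each epoch contributes at most $C+o(1)$. ∎

**Corollary 1.** Under Assumption 1, for $n\ge n_0$ and $0<\rho\le\rho_0$, every limit point of $\mathcal R^*_T(\rho)/\log T$ lies between
$$C^{-1}\big(\sqrt n+n/m\big)\qquad\text{and}\qquad C\big(\sqrt{\chi n}+n/m\big).$$
The two orders agree when $\chi$ is bounded. They never differ by more than a factor of order $\sqrt{\log n}$.

## V. Examples

**Example 1.** For a scalar agent with noise variance $W$, Remark 1 gives, in the original coordinates,
$$\Gamma=P_0W\,\frac{1+F_0^2}{1-F_0^2}.$$
Take the matrices of [1, Example 2]: $A_0=B=Q=\bar R=1$, $R=\bar Q=2$ and $\bar A=0$. Then $P_0=2$, $F_0=1/2$, $\Gamma=10W/3$, $\mu_-=1$ and $\mu_+<2$. With equal influence factors and large $n$, the minimax regret is asymptotically $W\sqrt n\log T$, up to absolute constants.

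**Example 2.** Let $f=1$ and $m=n$. In each of the following cases, the minimax regret is of order exactly $\sqrt n\log T$.

| Influence factors | Bound on $\chi$ |
|---|---|
| Equal | $1$ |
| Magnitudes within a fixed ratio $b$ | $1+\log b$ |
| One dominant agent, the others equal | $3$ |
| Proportional to $i^{-b}$, with $b>0$ fixed | $1+b$ |

The last line uses $\sum_{i\le N}\log(N/i)\le N$.

The steering in Lemma 5 matters when the factors are uneven. Plain analog averaging would let the top $N$ agents send $z_i/(\pi_i\sqrt N)$ in a single slot. For a power law with $b>1/2$, this takes energy of order $N^{2b}$, whereas Lemma 5 takes order $N$. For factors proportional to $2^{-i}$, it takes energy exponential in $N$, whereas Lemma 5 takes order at most $N\log n$.

## VI. Implementation

The results bear on the three implementations described in [1].

- **Common learner.** Theorem 1 permits any common exploration noise. The model-free method of [1] also evaluates the realized team cost, which is not a function of the deep states. That extra feedback lies outside our model. Theorem 1 shows that some feedback beyond DSS is necessary to reach the centralized rate.
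- **One learner with imitators.** The $\sqrt n$ term of Theorem 1 remains even if the trajectory of one fixed agent is shown to everyone, as it unfolds and at no cost. In the first partition, make that agent one more singleton with $\Phi=1$. The proof is otherwise unchanged.
- **Independent learners.** These are DSS strategies when they use only local and deep states, so Theorem 1 applies. The benefit of cooperation is visible in (9). One agent's worth of data, $N_j=1$, gives a bound of order $n$. Pooling about $\sqrt n$ estimates gives order $\sqrt n$ when $\chi$ is bounded.

## VII. Conclusions

Deep-state sharing loses nothing for control with a known model. When the local state matrix must be learned, it multiplies the logarithmic regret by a factor of order at least $\sqrt n$. If at least $\sqrt n$ agents have nonzero influence, this order is attained up to a factor $\sqrt{\log n}$, however uneven their influence is. That factor disappears when $\chi$ is bounded.

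The bounds are asymptotic in the horizon, and the algorithm relies on exact observation of the deep states. We have not determined whether the factor $\sqrt{\log n}$ is needed for geometrically decaying influence factors, or whether the dependence on $f$ in Theorem 1 is sharp. An unknown input matrix, deep-action coupling in the dynamics and risk-sensitive costs are not covered.

## References

[1] V. Fathi, J. Arabneydi and A. G. Aghdam, "Reinforcement learning in linear quadratic deep structured teams: Global convergence of policy gradient methods," *IEEE CDC*, 2020. arXiv:2011.14393.

[2] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation," arXiv:1912.03951.

[3] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[4] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

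[5] A. Cassel, A. Cohen and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[6] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," *AISTATS*, 2022.

[7] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063.

[8] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar and Y. Ouyang, "Thompson sampling for linear quadratic mean-field teams," arXiv:2011.04686.

[9] S. M. Asghari, Y. Ouyang and A. Nayyar, "Regret bounds for decentralized learning in cooperative multi-agent dynamical systems," arXiv:2001.10122.

[10] L. Ye, M. Chi, R. Liao and V. Gupta, "Learning decentralized linear quadratic regulators with $\sqrt T$ regret," arXiv:2210.08886.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

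[12] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[13] C.-Z. Lee, L. P. Barnes and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[14] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[15] E. Sula, M. Gastpar and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525.

[16] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[18] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

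[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[20] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, 1966.

[21] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[22] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed., Springer, 2001.
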